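\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{assumption}{subsection}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}_c}
\newcommand{\Fh}{\hat{\mathcal{F}}_c}

\begin{document}

\title{\bf Finite-Sample Coverage of Spatial Confidence Regions for Conjunctions of Many Excursion Sets}
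\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Imaging studies often ask where a signal exceeds a threshold under every one of several study conditions. For a fixed number $M$ of conditions, Maullin-Sapey, Schwartzman and Nichols found the limiting coverage of confidence regions for this set. We bound the error of their formula for finite sample size $n$ and every $M$. The signals are assumed H\"older continuous and the noise is an average of i.i.d.\ sub-Gaussian fields with H\"older increments; the correlation between conditions is arbitrary. At a fixed nominal level, the error is at most of order $\{\log^3(nM)/n\}^{1/4}\log n$, plus a geometric term which measures how the boundaries meet and which is attained, up to logarithms, in examples. When the conditions share a fixed set of transversal boundaries and the noise increments are Lipschitz, the formula remains valid until $\log M$ reaches $n^{1/3}$, up to logarithmic factors, and it can fail beyond that point. The proof rests on a dimension-free anti-concentration inequality for the non-convex limiting statistic. For the one-sample model, we also give a bootstrap which attains nominal coverage in the same range.
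\end{abstract}

\noindent{\it Keywords: Excursion Sets, Conjunction Inference, Anti-concentration, Gaussian Approximation}

\section{Introduction}\label{intro}

In neuroimaging and climatology, the same spatial domain $S$ is routinely observed under several study conditions. Each condition $i\in\cM$ has a target function $\mu^i$, estimated from $n$ observations, and interest lies in the region where all of them reach a level $c$,
\[
\Fc=\Big\{s\in S:\min_{i\in\cM}\mu^i(s)\ge c\Big\}.
\]
The number of conditions need not be small compared with $n$. The question ``Which part of the brain responds to \textit{every} stimulus?'' may involve hundreds of conditions, and ``Where is the response high at \textit{every} age?'' involves a continuum.

Confidence regions for one excursion set were developed by \citet{SSS} and applied to fMRI by \citet{Bowring}. For conjunctions, \citet{MSN} constructed nested sets $\Fh^\pm$ depending on a constant $a$, and their Theorem 2.1 states that
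\begin{equation}\label{limit}
\lim_{n\to\infty}\PP[\Fh^+\subseteq\Fc\subseteq\Fh^-]=\PP[H\le a].
\end{equation}
Here $H$ is the supremum, along the boundary of $\Fc$, of the absolute value of a minimum of limiting noise fields. Later work has concentrated on regularity. \citet{TRS} removed the non-tangentiality condition for a single field, and \citet{MT} removed differentiability for combinations of fields and added symmetric differences. These are limit theorems for a fixed collection of fields. Coverage rates are known for level sets of a single density (\citet{MP}, \citet{CGW}, \citet{QP}). To our knowledge, no published result gives a rate in (\ref{limit}) or says how many conditions it can tolerate.

The difficulty is that $H$ is not a convex function of the noise. A rate requires anti-concentration, that is, a bound on the probability that $H$ falls in a short interval. Such bounds are available for maxima (\citet{CCK15}), where they lead to Gaussian approximations in very high dimension (\citet{CCKK22,CCKK26}), and for order statistics (\citet{Kozbur}). For min--max statistics, the bound of \citet{PT} grows linearly with the number of outer indices. In our problem that is the number of points in a fine discretization of the boundary.

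We show that, for any centred unit-variance Gaussian noise,
\[
\PP[|H-a|\le r]\le 6(1+a)\,r\,\PP[H\le a]^{-3/2}.
\]
The number of conditions, the geometry and the covariance do not otherwise enter. From this we obtain a finite-sample version of (\ref{limit}) for H\"older signals and sub-Gaussian noise, in which the number of conditions $M$ appears only through $\log M$ and a geometric modulus. For shared transversal boundaries and Lipschitz noise, this locates the breakdown of (\ref{limit}) at $\log M=n^{1/3}$, up to powers of $\log n$.

Section \ref{setTheory} gives the notation, the assumptions and the main results, with examples showing which features of the bound cannot be improved. Section \ref{LM} turns to the linear model and to choosing $a$ from the data. The proofs are collected in the Supplementary Theory at the end of the paper.

\section{Confidence Regions for Conjunctions of Many Excursion Sets}\label{setTheory}

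\subsection{Notation}\label{notation}

Let $S\subset\RR^N$ be compact and let $(\cM,d_\cM)$ be a compact metric space of study conditions. If $\cM$ is finite, distinct conditions are at distance one. We fix $\gamma\in(0,1]$ and give $T=S\times\cM$ the metric
\[
d((s,i),(s',j))=\max\{|s-s'|^\gamma,d_\cM(i,j)\}.
\]
For a function $x$ on $T$ and $t=(s,i)$, we write $x(t)=x^i(s)$, $\|x\|=\sup_T|x|$ and $\omega(x,r)=\sup_{d(t,t')\le r}|x(t)-x(t')|$. The closed $r$-neighbourhood of $A\subseteq T$ is $A^r$.

Given estimates $\hat\mu^i_n$, positive scale functions $\sigma^i$ and a rate $\tau_n>0$, put
\[
g^i=\frac{\mu^i-c}{\sigma^i},\qquad \hat g^i_n=\frac{\hat\mu^i_n-c}{\sigma^i},\qquad G_n=\frac{\hat g_n-g}{\tau_n},\qquad m(s)=\min_{i\in\cM}g^i(s).
\]
Throughout, $g$ and $\hat g_n$ are continuous on $T$ and the level set $\partial\Fc=\{m=0\}$ is non-empty. For $a>0$, the regions of \citet{MSN} and their inclusion event are
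\[
\Fh^\pm=\Big\{s:\tau_n^{-1}\min_{i\in\cM}\hat g^i_n(s)\ge\pm a\Big\},\qquad \cE(a)=\{\Fh^+\subseteq\Fc\subseteq\Fh^-\}.
\]
Let $\cI_\eta(s)=\{(s,i):g^i(s)\le\eta\}$, $\cI(s)=\cI_0(s)$ and $T_0=\bigcup_{s\in\partial\Fc}\cI(s)$. Define
\[
h^-(x)=\sup_{T_0}(-x),\qquad h^+(x)=\sup_{s\in\partial\Fc}\inf_{\cI(s)}x,\qquad h=\max(h^-,h^+).
\]
If $G$ is the limiting noise field, then $H=h(G)=\sup_{s\in\partial\Fc}|\min_{\cI(s)}G|$. Grouping boundary points by the conditions which vanish there shows that this is the variable $H$ of \citet{MSN}.

The geometry enters through one non-decreasing function. For $\eta>0$, the \textit{boundary modulus} $\rho(\eta)\in[0,\infty]$ is the infimum of all $r>0$ such that:
\begin{enumerate}[label=(\roman*)]
\item if $m(s)\ge-\eta$, then $\cI_\eta(s)\subseteq T_0^r$;
\item if $-\eta\le m(s)<0$, then $\cI(s')\subseteq\cI(s)^r$ for some $s'\in\partial\Fc$;
\item if $s\in\partial\Fc$ and $0<u\le\eta$, then $\cI_\eta(s')\subseteq\cI(s)^r$ for some $s'$ with $m(s')=-u$.
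\end{enumerate}
Informally, $\rho(\eta)$ is the distance one must move to turn a tie of accuracy $\eta$ into an exact tie, or to break it.

\subsection{Assumptions}\label{assump}

Fix $B\ge1$ and $D\ge0$, and let $n\ge3$. The letter $C$ denotes constants which depend only on $B$, $D$, $N$ and $\gamma$. Everything else may change with $n$.

\begin{assumption}\label{size}
The diameter of $S$ is at most $B$. For some $M\ge1$ and all $u\in(0,1]$, the space $\cM$ is covered by at most $Mu^{-D}$ balls of radius $u$.
\end{assumption}

\begin{remark}
For finite $\cM$, we take $D=0$ and let $M$ be the number of conditions. We write
\[
L=\log(nM),\qquad \Delta_n=(L^3/n)^{1/4}\log n.
\]
\end{remark}

\begin{assumption}\label{signal}
For all $i,s,s'$, we have $|g^i(s)-g^i(s')|\le B|s-s'|^\gamma$.
\end{assumption}

\begin{assumption}\label{noise}
We have $\tau_n=n^{-1/2}$ and $G_n=n^{-1/2}\sum_{l=1}^n w_l\xi_l$, for constants with $\sum_l w_l^2=n$ and $|w_l|\le B$. The $\xi_l$ are i.i.d.\ continuous fields on $T$ with mean zero and unit variance, whose sub-Gaussian norms satisfy
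\[
\|\xi_1(t)\|_{\psi_2}\le B,\qquad \|\xi_1(t)-\xi_1(t')\|_{\psi_2}\le B\,d(t,t').
\]
\end{assumption}

\begin{remark}
Under this assumption, $G$ is the centred Gaussian field with the covariance of $\xi_1$, which has a continuous version by Dudley's theorem. The covariance may be singular, and different conditions may be perfectly correlated or anti-correlated. No differentiability is needed.
\end{remark}

\subsection{Theory}\label{theory}

Our central result is the following finite-sample form of (\ref{limit}).

\begin{theorem}\label{main}
Under Assumptions \ref{size}--\ref{noise}, for every $a>0$ with $\PP[H\le a]>0$,
\[
\Big|\PP[\Fh^+\subseteq\Fc\subseteq\Fh^-]-\PP[H\le a]\Big|\le\frac{C}{\PP[H\le a]^{3/2}}\Big\{\Delta_n+L\,\rho\big(C\sqrt{L/n}\big)\Big\}.
\]
If the $\xi_l$ are Gaussian, $\Delta_n$ may be replaced by $L/n$.
\end{theorem}

In practice $\PP[H\le a]$ is the nominal coverage, so the denominator is close to one. The main ingredient is the next theorem, which does not use Section \ref{assump}.

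\begin{theorem}\label{anti}
\begin{enumerate}[label=(\alph*)]
\item Let $X$ be a centred Gaussian vector in $\RR^p$. Let $f:\RR^p\to\RR$ be non-decreasing in each coordinate, with $f(\lambda x+b\mathbf 1)=\lambda f(x)+b$ for all $\lambda\ge0$ and $b\in\RR$. If $b<u<v$ and $\Psi(b):=\PP[\max_kX_k\le b]>0$, then
\[
\PP[u<f(X)\le v]\le\frac{v-u}{v-b}\sqrt{\frac12\log\frac1{\Psi(b)}}.
\]
\item Let $G$ be any continuous, centred, unit-variance Gaussian field on $T$, and let $H=h(G)$. For all $r>0$ and all $a\ge0$ with $\PP[H\le a]>0$,
\[
\PP[|H-a|\le r]\le 6(1+a)\,r\,\PP[H\le a]^{-3/2}.
\]
\end{enumerate}
\end{theorem}

Part (a) applies to every composition of maxima and minima, of any size and depth. It is useful at levels which the overall maximum has a fair chance of not reaching. The quantiles of $H$ are such levels, because $H\ge h^-(G)$ and $h^-(G)$ has the law of the maximum of $G$ on $T_0$. In this way the outer confidence region controls the non-convex statistic of the inner one. Part (b) also shows that $H$ has no atoms.

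We next bound the boundary modulus.

\begin{proposition}\label{modulus}
Let $\cM$ be finite and let $\partial\Fc$ lie in the interior of $S$.
\begin{enumerate}[label=(\alph*)]
\item Under Assumption 2.2.3 of \citet{MSN}, recalled in Section \ref{geom}, $\rho(\eta)\to0$ as $\eta\to0$.
\item Suppose $g^i=v^i\phi^{k(i)}$, where $v^i\ge1/B$ is continuous and $k$ maps $\cM$ onto $\{1,\dots,K\}$. Suppose the templates $\phi^1,\dots,\phi^K$ are $C^1$ and that, at each point of $\partial\Fc$, those which vanish have linearly independent gradients. Then $\rho(\eta)\le C'\eta^\gamma$ for $\eta\le1/C'$, where $C'$ depends only on $B$ and the templates.
\end{enumerate}
\end{proposition}

Part (b) describes conditions which activate the same $K$ regions with different, spatially varying strengths. The modulus can also be small for a continuum of conditions. Let $S$ be the disc of radius two, $\cM$ the unit circle, $\gamma=1$ and $g^i(s)=1-\langle s,i\rangle$. Then $m(s)\ge-\eta$ and $g^i(s)\le\eta$ imply $|s-i|^2\le4\eta+\eta^2$, and moving radially in (ii) and (iii) gives $\rho(\eta)=O(\sqrt\eta)$.

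\begin{example}\label{skew}
This example limits the growth of $M$. Let $S=[-1,1]$, $w_l=1$ and $g^i(s)=s$ for $i=1,\dots,M$. Let the $\xi^i_l$ be constant in space, bounded, i.i.d.\ over both indices and standardized, with third moment $-\varsigma<0$. Fix $\alpha\in(0,1)$, let $n^{1/3}\ll\log M\ll n$, and choose $a$ so that
\[
\PP[H\le a]=\Phi(a)^M-(1-\Phi(a))^M=1-\alpha,
\]
where $\Phi$ is the standard normal distribution function. Then $M(1-\Phi(a))\to-\log(1-\alpha)$ and $a\sim\sqrt{2\log M}$. Cram\'er's theorem (\citet{Petrov}, Chapter VIII) gives, for $a=o(\sqrt n)$,
\[
\log\frac{\PP[G^1_n<-a]}{1-\Phi(a)}=(\varsigma+o(1))\frac{a^3}{6\sqrt n}+o(1),
\]
which here tends to infinity. Hence $\PP[\cE(a)]\le\PP[0\in\Fh^-]=(1-\PP[G^1_n<-a])^M\to0$.
\end{example}

This example has a single template. Combining it with Theorem \ref{main} and Proposition \ref{modulus}(b), and noting that $L\sqrt{L/n}\le\Delta_n^2$, gives the following.

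\begin{corollary}\label{threshold}
Fix $\alpha\in(0,1)$, $B$ and templates as in Proposition \ref{modulus}(b). Suppose that Assumptions \ref{size}--\ref{noise} hold with $\gamma=1$, and let $\PP[H\le a]=1-\alpha$. Then, uniformly in $M$,
\[
\PP[\Fh^+\subseteq\Fc\subseteq\Fh^-]=1-\alpha+O(\Delta_n),
\]
and the error is $O(\sqrt{L^3/n})$ for Gaussian noise. The coverage therefore tends to $1-\alpha$ whenever $\log M=o(n^{1/3}/\log^{4/3}n)$. There is a model of this form for which it tends to zero whenever $n^{1/3}\ll\log M\ll n$.
\end{corollary}

\begin{example}\label{contact}
This example shows that the geometric term is needed, even for two conditions and Gaussian noise. Let $S=[-1,1]^2$, $\gamma=1$, $g^1(s)=s_2$ and $g^2(s)=s_2+\psi(s_1)$, where $\psi$ is Lipschitz, zero on $[-1,0]$ and strictly increasing on $[0,1]$. The two boundaries coincide for $s_1\le0$ and then separate. For small $\eta$, we have $\rho(\eta)\le\eta+\psi^{-1}(3\eta)$. Indeed, (i) and (ii) follow by projection, and in (iii) one also moves a point with $s_1>0$ to the right until $\psi(s_1)\ge3\eta$.

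With Gaussian noise we may take $G_n=G$. Let $G^1(s)=\zeta_1\cos s_1+\zeta_2\sin s_1$ and $G^2(s)=\zeta_3$, for independent standard normal $\zeta_j$. As $G$ does not depend on $s_2$, $H<a$ implies $\cE(a)$. Fix $a>0$, put $u_n=\psi^{-1}(a\tau_n/2)$ for large $n$, and consider the event
\[
a<\zeta_1<a+au_n/4,\qquad -a\le\zeta_2\le-a/2,\qquad |\zeta_3|\le a/2.
\]
On it $H\ge\zeta_1>a$, and yet $\cE(a)$ holds. The outer inclusion holds because $G^1,G^2>-a$. For the inner one, let $s_2<0$. If $s_1\le u_n$, then $\hat g^2_n(s)/\tau_n<a$. If $s_1>u_n$, then $\hat g^1_n(s)/\tau_n<\zeta_1-(a/2)\sin u_n<a$. Thus, for some $c_a>0$,
\[
\PP[\cE(a)]-\PP[H\le a]\ge c_au_n.
\]
For $\psi(u)=u_+^k$ with $k\ge1$, this is of order $n^{-1/(2k)}$ and matches Theorem \ref{main} up to logarithmic factors. For $\psi(u)=e^{-1/u}$ on $(0,1]$, it is of order $1/\log n$. Smooth signals with non-vanishing gradients therefore do not guarantee any polynomial rate.
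\end{example}

The geometric part of our argument does not use Section \ref{assump}. Together with Proposition \ref{modulus}(a), it also recovers the original limit theorem for general estimators.

\begin{corollary}\label{recover}
Fix $T$ and $g$, and suppose that $\rho(\eta)\to0$ as $\eta\to0$. If $\tau_n\to0$ and $G_n$ converges weakly in $C(T)$ to a field $G$, not necessarily Gaussian, then (\ref{limit}) holds for every $a>0$ with $\PP[H=a]=0$.
\end{corollary}

As in \citet{MSN}, a condition is negated by changing the signs of $g^i$ and $\hat g^i_n$. Negating all conditions and taking complements gives the same results for the union $\{s:\max_i\mu^i(s)>c\}$.

\section{Conjunction Inference for the Linear Model}\label{LM}

\subsection{Model Specification}

Suppose that $Y^i(s)=X\beta^i(s)+\sigma_0^i(s)(\xi^i_1(s),\dots,\xi^i_n(s))'$, with a full-rank design $X$ common to all conditions, and let $\mu^i=\lambda'\beta^i$ be a contrast. The least squares error is $\sigma_0^i\sum_lv_l\xi_l^i$, where $v=X(X'X)^{-1}\lambda$. Taking $w=\sqrt n\,v/|v|$ and $\sigma^i=\sqrt n\,|v|\sigma_0^i$ gives the form in Assumption \ref{noise}. The bound on $w_l$ says that no observation has excessive weight.

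For the bootstrap we restrict attention to the one-sample model $Y_l=\mu+\sigma\xi_l$. Let $\hat\mu_n$ be the sample mean, let $\hat\sigma^2=n^{-1}\sum_l(Y_l-\hat\mu_n)^2$, and put $\tilde g=(\hat\mu_n-c)/\hat\sigma$.

\subsection{The Multiplier Bootstrap}

The bootstrap in Equation (4) of \citet{MSN} uses, at each point of the estimated boundary, the conditions whose estimates equal $c$. As defined in continuous space, it can miss shared boundaries. Take the signals of Example \ref{skew} with fixed $M$ and independent Gaussian errors. Almost surely only one estimate equals $c$ on the estimated boundary, so the bootstrap quantile tends to $\Phi^{-1}(1-\alpha/2)$. The coverage then tends to $(1-\alpha/2)^M-(\alpha/2)^M$, which is about $0.90$ for $M=4$ and $\alpha=0.05$.

We therefore allow a tolerance $\kappa>0$, in the spirit of moment selection (\citet{AS}) and of the thickened level sets of \citet{TRS}. For a bounded function $\bar g$ on $T$, let $\bar m(s)=\inf_i\bar g^i(s)$ and $\bar\cI(s)=\{(s,i):\bar g^i(s)\le\kappa\}$, and define
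\begin{equation}\label{hbar}
h_{\bar g}(x)=\max\Big\{\sup_{s:\ \bar m(s)\ge-\kappa}\ \sup_{\bar\cI(s)}(-x),\ \ \sup_{s:\ -3\kappa\le\bar m(s)\le-\kappa}\ \inf_{\bar\cI(s)}x\Big\},
\end{equation}
with $\sup\emptyset=-\infty$. The second term uses a band just outside $\Fc$, where conditions with a common boundary are selected together.

Let $e_1,\dots,e_n$ be standard normal variables, independent of each other and of the data, and put $\tilde G=n^{-1/2}\sum_le_l(Y_l-\hat\mu_n)/\hat\sigma$. Let $\hat a$ be the $(1-\alpha)$ quantile of $h_{\tilde g}(\tilde G)$ given the data, and set $\tilde{\mathcal F}_c^\pm=\{s:\sqrt n\min_i\tilde g^i(s)\ge\pm\hat a\}$.

\begin{theorem}\label{boot}
Fix $\alpha\in(0,1)$. Consider one-sample models satisfying Assumptions \ref{size}--\ref{noise} and $\|g\|\le B$, with $B,D,N,\gamma$ fixed. If $\Delta_n\to0$, and $\kappa=\kappa_n$ satisfies $\kappa_n\sqrt{n/L}\to\infty$ and $L\rho(4\kappa_n)\to0$, then
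\[
\PP[\tilde{\mathcal F}_c^+\subseteq\Fc\subseteq\tilde{\mathcal F}_c^-]\to1-\alpha.
\]
\end{theorem}

In the setting of Corollary \ref{threshold}, the choice $\kappa_n=\sqrt{L\log n/n}$ meets both requirements whenever $\Delta_n\to0$.

\section{Conclusion and Discussion}

We have replaced the limit (\ref{limit}) by a finite-sample bound which separates two sources of error. The error due to non-Gaussian noise vanishes until $\log M$ is nearly $n^{1/3}$, whatever the correlation between conditions. The error due to geometry is governed by $\rho$. Examples \ref{skew} and \ref{contact} show that neither the exponent $1/3$ nor the first power of $\rho$ can be improved.

Some limitations remain. We do not claim that the exponent $1/4$ in $\Delta_n$ is optimal, and faster rates are known for ordinary maxima (\citet{CCKK26}). The geometric term need not be small when boundaries run close together without coinciding. Finally, the constants have not been optimized and we report no simulations, so the practical choice of $\kappa$ requires further study.

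\appendix
\section{Supplementary Theory}

\subsection{Geometry of the Inclusion Event}\label{geom}

\begin{lemma}\label{sandwich}
Suppose $2\tau_n\|G_n\|\le\eta$ and $r>\rho(\eta)$, and put $\omega=\omega(G_n,r)$. Then
\[
h(G_n)<a-\omega\quad\Longrightarrow\quad\cE(a)\quad\Longrightarrow\quad h(G_n)\le a+\omega.
\]
\end{lemma}

\begin{proof}
Write $x=G_n$, so that $\hat g_n/\tau_n=g/\tau_n+x$. Suppose $h(x)<a-\omega$, and let $t=(s,i)$ with $s\in\Fc$. If $g(t)>\eta$, then $\hat g_n(t)>0$. Otherwise (i) gives $\hat g_n(t)/\tau_n\ge x(t)\ge-h^-(x)-\omega>-a$. Hence $\Fc\subseteq\Fh^-$. Now let $s\notin\Fc$. If $m(s)<-\eta$, then $\min_i\hat g^i_n(s)<0$. Otherwise, with $s'$ as in (ii),
\[
\min_i\hat g^i_n(s)/\tau_n\le\min_{\cI(s)}x\le\min_{\cI(s')}x+\omega<a.
\]
Hence $\Fh^+\subseteq\Fc$.

Next suppose that $\cE(a)$ holds. We may assume $a\le\|x\|$, since $h(x)\le\|x\|$. On $T_0$ we have $x=\hat g_n/\tau_n\ge-a$, so $h^-(x)\le a$. For $s\in\partial\Fc$ and $0<u\le\eta$, take $s'$ as in (iii). As $s'\notin\Fh^+$, some $t=(s',i)$ has $\hat g_n(t)<\tau_na$. Then $-u\le g(t)\le\eta$, so $t\in\cI(s)^r$ and $x(t)<a+u/\tau_n$. Letting $u\to0$ gives $\min_{\cI(s)}x\le a+\omega$.
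\end{proof}

\begin{proof}[Proof of Corollary \ref{recover}]
Given $\delta>0$, choose $r$ with $\PP[\omega(G,r)\ge\delta]<\delta$ and then $\eta$ with $\rho(\eta)<r$. We have $\tau_n\|G_n\|\to0$ in probability, and $h$ and $\omega(\cdot,r)$ are continuous on $C(T)$. By Lemma \ref{sandwich}, every limit point of $\PP[\cE(a)]$ lies between $\PP[H<a-\delta]-\delta$ and $\PP[H\le a+\delta]+\delta$. Let $\delta\to0$.
\end{proof}

\begin{lemma}\label{stable}
If $\|\bar g-g\|<\kappa$ and $r>\rho(4\kappa)$, then $|h_{\bar g}(x)-h(x)|\le\omega(x,r)$ for all bounded $x$.
\end{lemma}

\begin{proof}
The points of $T$ in the first term of (\ref{hbar}) include $T_0$ and, by (i), lie in $T_0^r$. That term is therefore within $\omega(x,r)$ of $h^-(x)$. If $s$ appears in the second term, then $-4\kappa\le m(s)<0$ and $\bar\cI(s)\supseteq\cI(s)$. By (ii), the second term is at most $h^+(x)+\omega(x,r)$. Conversely, for $s\in\partial\Fc$, apply (iii) with $u=2\kappa$. The resulting $s'$ appears in the second term, and $\bar\cI(s')\subseteq\cI_{4\kappa}(s')\subseteq\cI(s)^r$. So that term is at least $h^+(x)-\omega(x,r)$.
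\end{proof}

\begin{proof}[Proof of Proposition \ref{modulus}]
(a) We use these parts of the cited assumption. Every ball around a point $s_0\in\partial\Fc$ meets the interior of $\Fc$. The $g^i$ are $C^1$ with non-zero gradients near $\partial\Fc$. If $A$ is an intersection of some of the sets $\{g^i\ge0\}$ and $s_0$ lies on its topological boundary $\partial A$, then $\partial A$ splits every sufficiently small ball around $s_0$ into exactly two components.

Fix $r>0$. As $\eta\to0$, the compact sets $\{(s,i):m(s)\ge-\eta,\ g^i(s)\le\eta\}$ decrease to $T_0$, so (i) holds for small $\eta$.

For $s\in\partial\Fc$, let $J(s)=\{i:g^i(s)=0\}$. Cover $\partial\Fc$ by finitely many open balls $U\subseteq S$ with centres $s_0\in\partial\Fc$ and diameter below $r^{1/\gamma}$. Take them so small that the above properties hold in $U$ and $g^i>0$ on $U$ for $i\notin J(s_0)$. For small $\eta$, these balls cover $\{|m|\le\eta\}$. Given $s\in U$ with $m(s)<0$, let $J=\{i\in J(s_0):g^i(s)>0\}$ and let $O$ be the set of points of $U$ at which $g^i>0$ for all $i\in J$.

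The set $O$ is connected. This is clear if $J$ is empty. Otherwise let $A=\bigcap_{i\in J}\{g^i\ge0\}$. As the gradients do not vanish, $s_0\in\partial A$, and $U\setminus\partial A$ is the disjoint union of the non-empty open sets $O$ and $U\setminus A$. These must be the two components. Now $O$ contains both $s$ and an interior point of $\Fc$, so it contains some $s'$ with $m(s')=0$. Every $i\in J(s')$ lies in $J(s_0)\setminus J$ and so has $g^i(s)\le0$. This proves (ii).

For (iii), choose a finite $r/2$-net, in the metric $|s-s'|^\gamma$, within each of the finitely many sets on which $J(\cdot)$ is constant. Around each net point $s_1$, take a ball in $S$ of radius below $r/2$ in that metric, on which the $g^i$ with $i\notin J(s_1)$ exceed a positive constant. In this ball $m$ takes a negative value, and hence every value in $[-\eta,0]$ for small $\eta$. These points serve as $s'$.

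(b) Near each point of $\partial\Fc$, the vanishing templates can be completed to a $C^1$ coordinate system, and the other templates exceed a positive constant. By compactness, finitely many such bi-Lipschitz charts suffice. If $|m(s)|\le\eta$, then $|\min_k\phi^k(s)|\le B\eta$, so for small $\eta$ the point $s$ lies in one chart at a distance from its edge which is bounded below.

For (i), given $(s,i)\in\cI_\eta(s)$, set $\phi^{k(i)}$ and all negative template coordinates to zero. For (ii), set only the negative ones to zero. For (iii), raise every positive template coordinate by $2B\eta$, and then lower one vanishing coordinate until $m=-u$, which requires a change of at most $B\eta$. Each move has Euclidean length $O(\eta)$, uniformly in $M$.
\end{proof}

\subsection{Proof of Theorem \ref{anti}}

We use two facts about Wiener measure. A drift is an adapted process $U_t=\int_0^t\dot U_s\,ds$, and its energy is $\frac12\EE\int|\dot U_s|^2ds$. First, if $W$ is a Brownian motion and $U$ a drift, the relative entropy of the law of $W+U$ with respect to Wiener measure is at most the energy of $U$. Second, any law which is absolutely continuous with respect to Wiener measure is that of some $W+U$ for which equality holds. The second fact is due to \citet{Follmer}; see Proposition 1 and Theorem 2 of \citet{Lehec}, who combines such drifts linearly to prove functional inequalities.

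\begin{proof}[Proof of (a)]
Write $X=A\zeta$ with $\zeta$ standard normal. Condition Wiener measure on the event that the position $z$ at time one has $Az\le b\mathbf 1$. This law has relative entropy $\log(1/\Psi(b))$. Hence there are $W$ and $U$, with that energy, such that $A(W_1+U_1)\le b\mathbf 1$ almost surely.

Put $\theta=(v-u)/(v-b)$. The drift $\theta U$ has energy $\theta^2\log(1/\Psi(b))$. By Pinsker's inequality, the law of $X'=A(W_1+\theta U_1)$ is within total variation distance $\theta\{\frac12\log(1/\Psi(b))\}^{1/2}$ of the law of $X$. Moreover,
\[
X'=(1-\theta)AW_1+\theta A(W_1+U_1)\le(1-\theta)AW_1+\theta b\mathbf 1.
\]
So $f(AW_1)\le v$ implies $f(X')\le(1-\theta)v+\theta b=u$. Thus $\PP[f(X)\le v]\le\PP[f(X')\le u]$, and the total variation bound gives the claim.
\end{proof}

\begin{proof}[Proof of (b)]
We first recall a bound from the proof of Theorem 3 of \citet{CCK15}. If the $X_k$ are centred and jointly Gaussian with unit variances, then $\max_kX_k$ has a density satisfying
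\begin{equation}\label{naz}
\Psi'(b)\le1+b_+.
\end{equation}
Indeed, after removing repeated coordinates, the density is $\Phi'(b)J(b)$, where
\[
J(b)=\sum_k\PP[X_j-\Sigma_{jk}X_k\le(1-\Sigma_{jk})b\text{ for all }j\ne k]
\]
and $\Sigma$ is the covariance matrix. As $J$ is non-decreasing, $J(b)(1-\Phi(b))\le1$. Finally, $\Phi'(b)/(1-\Phi(b))\le1+b_+$.

Let $P=\PP[H\le a]$ and $\theta=P/\{2(1+a)\}$. If $r\ge\theta$, the claimed bound exceeds one, so let $r<\theta$. Let $\nu:T_0\to T_0$ have finite range, and let $X$ list the values of $G$ on that range. By symmetry, $h^-(G\circ\nu)$ has the law of $\max_kX_k$, and it is at most $H$. Thus $\Psi(a)\ge P$, and (\ref{naz}) gives $\Psi(a-\theta)\ge P/2$ and
\[
\PP[|h^-(G\circ\nu)-a|\le r]\le2r(1+a+r)\le3(1+a)r.
\]
The variable $h^+(G\circ\nu)$ is a function of $X$ of the type in (a). Taking $b=a-\theta$, $v=a+r$ and $u\uparrow a-r$, and using $\log(2/P)\le1/P$, we get
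\[
\PP[|h^+(G\circ\nu)-a|\le r]\le\frac{2r}{\theta}\sqrt{\frac12\log\frac2P}\le3(1+a)rP^{-3/2}.
\]
Adding these proves the bound for $h(G\circ\nu)$. As $\sup_td(t,\nu t)\to0$, $h(G\circ\nu)\to H$ almost surely. The bound passes to the limit for open intervals, and hence for closed ones.
\end{proof}

\subsection{Gaussian Approximation}

In this section $\|\cdot\|$ is the largest absolute entry of a vector or matrix, and constants depend only on $B$. The first lemma adapts to max--min functions the smoothing and third-moment matching used for maxima by \citet{Koike} and \citet{CCKK22}; the nested smoothing appears in \citet{PT}. We localize the argument, because Theorem \ref{anti}(b) is not uniform in the level.

\begin{lemma}\label{clt}
Let $f(x)=\max_{j\le q}\min_{k\in A_j}x_k$, for non-empty sets $A_j\subseteq\{1,\dots,p\}$, and suppose that $\ell=\log(pqn)$ satisfies $\ell^3\le n$. Let $\xi_1,\dots,\xi_n\in\RR^p$ be independent and centred with $\|\xi_{lk}\|_{\psi_2}\le B$. Let $W=n^{-1/2}\sum_l\xi_l$ have covariance $\Sigma$, and let $Z\sim N(0,\Sigma)$. There is a constant $K$ such that, with $\epsilon=K(\ell^3/n)^{1/4}$, for every $a\in\RR$,
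\[
|\PP[f(W)\le a]-\PP[f(Z)\le a]|\le CQ,\qquad Q=\EE e^{-|f(Z)-a|/\epsilon}+n^{-1}.
\]
With probability at least $1-C/n$, the same bound holds with the law of $W$ replaced by $N(0,n^{-1}\sum_l\xi_l\xi_l')$.
\end{lemma}

\begin{proof}
Until $K$ is fixed, the constants $C$ do not depend on it.

\textit{Step 1: smoothing.} Put $\beta=\ell/\epsilon$ and
\[
F_j(x)=-\beta^{-1}\log\sum_{k\in A_j}e^{-\beta x_k},\qquad F(x)=\beta^{-1}\log\sum_je^{\beta F_j(x)}.
\]
Then $|F-f|\le\epsilon$. The weights $\lambda_j=e^{\beta(F_j-F)}$ and $\lambda_{jk}=e^{\beta(F_j-x_k)}1_{k\in A_j}$ are probability vectors in $j$ and $k$ respectively. So is $\pi_k=\partial_kF=\sum_j\lambda_j\lambda_{jk}$, and $\pi_k(x+y)\le e^{4\beta\|y\|}\pi_k(x)$. Differentiating twice gives $\sum_{k,k'}|\partial_{kk'}F|\le4\beta$. For $1\le b\le4$, we also have
\begin{equation}\label{deriv}
|\nabla^bF(x)[y,\dots,y]|\le C\beta^{b-1}\sum_k\pi_k(x)|y_k|^b.
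\end{equation}
To see this, note that the $b$th derivative of $F_j$ in direction $y$ is $(-\beta)^{b-1}$ times the $b$th cumulant of $y$ under $(\lambda_{jk})_k$, and so is bounded by $C\beta^{b-1}\sum_k\lambda_{jk}|y_k|^b$. By the chain rule, the derivative in (\ref{deriv}) is a sum over partitions of $\{1,\dots,b\}$. A partition with block sizes $b_1,\dots,b_u$ contributes $\beta^{u-1}$ times the joint cumulant, under $(\lambda_j)$, of the derivatives of $F_j$ of those orders. H\"older's inequality with exponents $b/b_1,\dots,b/b_u$ gives (\ref{deriv}).

Fix a smooth non-increasing $\chi$ which is one on $(-\infty,-1]$ and zero on $[1,\infty)$. For $z\in\RR$, let $\varphi_z=\chi((F-z)/\epsilon)$. Then
\begin{equation}\label{ind}
1_{f\le z-2\epsilon}\le\varphi_z\le1_{f\le z+2\epsilon}.
\end{equation}
The derivatives of $\varphi_z$ vanish unless $|f-z|\le2\epsilon$, and
\begin{equation}\label{phider}
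\sum_{k,k'}|\partial_{kk'}\varphi_z|\le C\ell\epsilon^{-2},\qquad|\nabla^4\varphi_z[y,y,y,y]|\le C\ell^3\epsilon^{-4}\sum_k\pi_ky_k^4.
\end{equation}
Let $\varpi(z)=e^{-|z-a|/\epsilon}$ and, for any random vector $V$, put
\[
\cD(V)=\sup_z\varpi(z)|\EE\varphi_z(V)-\EE\varphi_z(Z)|\le1.
\]
The weight $\varpi$ changes by a bounded factor over distances of order $\epsilon$. By (\ref{ind}), $1_{|f-z|\le4\epsilon}\le\varphi_{z+7\epsilon}-\varphi_{z-7\epsilon}\le1_{|f-z|\le9\epsilon}$. From this and (\ref{ind}) we obtain
\begin{align}
\varpi(z)\PP[|f(V)-z|\le4\epsilon]&\le C\{Q+\cD(V)\}&&\text{for all }z,\label{shell}\\
|\PP[f(V)\le z]-\PP[f(Z)\le a]|&\le C\{Q+\cD(V)\}&&\text{for }|z-a|\le\epsilon.\label{unsmooth}
\end{align}

\textit{Step 2: vectors with a Stein kernel.} Suppose that a random matrix $\Gamma$ satisfies $\EE\langle V,\nabla\varphi(V)\rangle=\EE\langle\Gamma,\nabla^2\varphi(V)\rangle$ for all smooth $\varphi$ with bounded derivatives. Let $U=\ell\epsilon^{-2}\|\Gamma-\Sigma\|=K^{-2}\sqrt{n/\ell}\,\|\Gamma-\Sigma\|$. We claim that, for a small absolute constant $c_0$,
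\begin{equation}\label{stein}
\cD(V)\le C\{Q+\EE[U1_{U>c_0}]\}.
\end{equation}
Take $Z$ independent of $(V,\Gamma)$ and let $V_t=\sqrt tV+\sqrt{1-t}Z$. Then $\frac d{dt}\EE\varphi_z(V_t)=\frac12\EE\langle\Gamma-\Sigma,\nabla^2\varphi_z(V_t)\rangle$. Integrating, and using (\ref{phider}) and (\ref{shell}),
\[
\sup_t\cD(V_t)\le Cc_0\{Q+\sup_t\cD(V_t)\}+C\EE[U1_{U>c_0}].
\]
Choosing $Cc_0\le1/2$ proves (\ref{stein}).

For a centred Gaussian vector we may take $\Gamma$ to be its covariance. By Bernstein's inequality (\citet{Vershynin}, Theorem 2.8.1) and a union bound, $\|n^{-1}\sum_l\xi_l\xi_l'-\Sigma\|\le C\sqrt{\ell/n}$ with probability at least $1-C/n$. For large $K$ this makes $U\le c_0$, and (\ref{unsmooth}) gives the last statement of the lemma.

\textit{Step 3: truncation and multipliers.} Let $X_{lk}$ be $\xi_{lk}1_{|\xi_{lk}|\le K_0\sqrt\ell}$ minus its mean, and let $\bar W=n^{-1/2}\sum_lX_l$. For a large constant $K_0$, the sub-Gaussian tail bound gives $\PP[\|W-\bar W\|>1/n]\le1/n$ and $\|\mathrm{Cov}(\bar W)-\Sigma\|\le1/n$. By (\ref{unsmooth}), it suffices to show that $\cD(\bar W)\le CQ$.

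Independently of the data, take i.i.d.\ variables $\zeta_l$ with density proportional to $(1+u)^{-1/2}(3-u)^{1/2}$ on $(-1,3)$. Integration by parts gives $\EE[\zeta_l\phi(\zeta_l)]=\EE[\vartheta(\zeta_l)\phi'(\zeta_l)]$, where $\vartheta(u)=(1+u)(3-u)/2$. In particular $\EE\zeta_l=0$ and $\EE\zeta_l^2=\EE\zeta_l^3=\EE\vartheta(\zeta_l)=1$. Step 2 applies to $V=n^{-1/2}\sum_l\zeta_lX_l$ with $\Gamma=n^{-1}\sum_l\vartheta(\zeta_l)X_lX_l'$. Bernstein's inequality gives $\EE U^2\le C$ and, for large $K$, $\PP[U>c_0]\le n^{-2}$. By (\ref{stein}) and the Cauchy--Schwarz inequality, $\cD(V)\le CQ$.

\textit{Step 4: removing the multipliers.} Let $W_j=n^{-1/2}(\sum_{l\le j}X_l+\sum_{l>j}\zeta_lX_l)$, so that $W_0=V$ and $W_n=\bar W$. Both $W_j$ and $W_{j-1}$ have the form $R+y$, where $R=W_j-X_j/\sqrt n$ is independent of $y$. For large $K$, both increments satisfy $\|y\|\le6K_0\sqrt{\ell/n}\le1/\beta\le\epsilon$. Their moments agree up to order three, and $\EE y_k^4\le Cn^{-2}$. Taylor expansion at $R$, (\ref{phider}) and the bound $\pi_k(R+\theta y)\le e^4\pi_k(R)$ for $\theta\in[0,1]$ give
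\[
|\EE\varphi_z(W_j)-\EE\varphi_z(W_{j-1})|\le\frac{C\ell^3}{\epsilon^4n^2}\PP[|f(R)-z|\le3\epsilon]\le\frac{C}{K^4n}\PP[|f(W_j)-z|\le4\epsilon].
\]
Summing and using (\ref{shell}), we obtain $\max_j\cD(W_j)\le\cD(V)+CK^{-4}\{Q+\max_j\cD(W_j)\}$. For large $K$ this gives $\cD(\bar W)\le CQ$.
\end{proof}

At high levels we need only ordinary maxima. Sharp approximations for these, with unrestricted covariance, are due to \citet{CCKK26}. We claim no novelty for the following comparison, and prove it to keep the paper self-contained.

\begin{lemma}\label{emax}
Let $\xi_l\in\RR^p$, $p\ge2$, be i.i.d.\ and centred, with covariance $\Sigma$ and sub-exponential norms $\|\xi_{lj}\|_{\psi_1}\le B$. Let $W=n^{-1/2}\sum_lw_l\xi_l$, with weights as in Assumption \ref{noise}, and let $Z\sim N(0,\Sigma)$. For all $y\in\RR^p$,
\[
|\EE\max_j(W_j+y_j)-\EE\max_j(Z_j+y_j)|\le Cn^{-1/2}\log p\,\log^2n.
\]
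\end{lemma}

\begin{proof}
Let $F(x)=\beta^{-1}\log\sum_je^{\beta x_j}$, where $\beta=c_1\sqrt n/\log n$ for a small constant $c_1$. Replacing the maximum by $F$ costs at most $\log p/\beta$. The functions $\pi_j=\partial_jF$ are log-concave and sum to one.

Order the $|w_l|$ decreasingly, and replace $\xi_1,\xi_2,\dots$ in turn by independent copies of $Z$. The first replacement costs at most $Cn^{-1/2}\log p$. At step $k\ge2$, put $b=w_k/\sqrt n$. The summands already replaced add up to $A\zeta$, where $\zeta$ is standard normal and $AA'=v\Sigma$ with $v\ge(k-1)b^2$. Condition on the summands after the $k$th and absorb them into $y$. Define
\[
\bar F(x)=\EE F(A\zeta+y+x),\qquad P_j=\partial_j\bar F,\qquad p_j=P_j(0),\qquad z_j=\nabla\log P_j(0).
\]
The $\ell^1$ norm of $z_j$ is at most $2\beta$. By Gaussian integration by parts, $A'z_j$ is the mean of $\zeta$ under the density $\pi_j(A\zeta+y)/p_j\le1/p_j$. Jensen's inequality, applied to $\exp\langle A'z_j,\zeta\rangle$, gives $|A'z_j|^2\le2\log(1/p_j)$. Hence
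\begin{equation}\label{entropy}
\sum_jp_j\,b^2z_j'\Sigma z_j\le\frac{2\log p}{k-1}.
\end{equation}
Put $u_j=\langle z_j,x\rangle$ and $R_j(x)=P_j(x)-p_j(1+u_j)$, so that $\sum_jR_j=0$. By Pr\'ekopa's theorem, that marginals of log-concave functions are log-concave, we have $0\le P_j(x)\le p_je^{u_j}$. It follows that
\[
|R_j|\le p_je^{|u_j|},\qquad\sum_j|R_j|=2\sum_j(R_j)_+\le\sum_jp_ju_j^2e^{|u_j|}.
\]
Now $\bar F(x)$ is a quadratic polynomial in $x$ plus $\int_0^1\sum_jx_jR_j(\theta x)\,d\theta$. Let $\xi$ be either $\xi_k$ or its Gaussian replacement. The polynomial has the same expectation at $b\xi$ in both cases. At $x=\theta b\xi$, we have $\|u_j\|_{\psi_1}\le1/(10\log n)$ if $c_1$ is small, so $\EE[u_j^2e^{|u_j|}]\le e\,\EE u_j^2+C/n$. Splitting each term at $|\xi_j|=C\log n$ and using (\ref{entropy}),
\[
\EE\sum_j|\xi_j||R_j(\theta b\xi)|\le C\log n\sum_jp_j\EE[u_j^2e^{|u_j|}]+\frac Cn\le\frac{C\log n\log p}{k-1}.
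\]
Multiplying by $|b|\le B/\sqrt n$ and summing over $k$ completes the proof.
\end{proof}

By appending a coordinate which is identically zero, Lemma \ref{emax} also compares $\EE(\max_jW_j-u)_+$ with $\EE(\max_jZ_j-u)_+$. We pass to distribution functions by taking difference quotients in $u$. For any integrable $V$ and $V'$ and any $\epsilon>0$, this gives
\begin{equation}\label{diffq}
|\PP[V\le b]-\PP[V'\le b]|\le\PP[|V'-b|\le\epsilon]+\frac2\epsilon\max_{u\in\{b,b\pm\epsilon\}}|\EE(V-u)_+-\EE(V'-u)_+|.
\end{equation}

\subsection{Proof of Theorem \ref{main}}\label{mainproof}

\textit{Discretization.} By Assumption \ref{size}, there is a map $\nu(s,i)=(\nu_1s,\nu_2i)$ from $T$ to $T$ with $d(t,\nu t)\le1/n$, $\log|\nu_1S|\le C\log n$ and $\log|\nu T|\le CL$. Let $x$ be $G_n$ or $G$. Then $\|x(t)\|_{\psi_2}\le C$ and $\|x(t)-x(t')\|_{\psi_2}\le Cd(t,t')$. By Dudley's tail bound (\citet{Vershynin}, Theorem 8.1.6), the oscillation of $x$ on a ball of radius $1/n$ exceeds $C(\sqrt L+u)/n$ with probability at most $2e^{-u^2}$. Take union bounds over the points of $\nu T$, over pairs of them and over the balls around them. For some constant $C_0>B$ and each fixed $r\ge1/n$, we get
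\begin{equation}\label{chain}
\PP\big[\|x\|\le C_0\sqrt L,\ \ \omega(x,r)\le C_0r\sqrt L\big]\ge1-n^{-2}.
\end{equation}
If $\|G_n\|<a$, then $\cE(a)$ holds, and always $H\le\|G\|$. By (\ref{chain}), we may therefore assume $a\le C_0\sqrt L$. Put
\[
\kappa=C_0\sqrt{L/n},\qquad r=\rho(4\kappa)+1/n,\qquad\delta=2C_0r\sqrt L,\qquad A=6(1+a)\PP[H\le a]^{-3/2},
\]
where we may assume that $r$ is finite. Then $A\delta\le CLr\,\PP[H\le a]^{-3/2}$. For Gaussian noise, $G_n$ has the law of $G$. Lemma \ref{sandwich} and Theorem \ref{anti}(b) then bound the coverage error by $A\delta+C/n$, which proves the last statement of the theorem.

In the general case, we may assume that $\delta$ and $\Delta_n$ are below a small constant, as the bound is otherwise trivial. Let $\bar g^i(s)=g^i(\nu_1s)$, so that $\|\bar g-g\|\le B/n<\kappa$, and define $f(x)=h_{\bar g}(x\circ\nu)$. By Lemma \ref{stable}, on the event in (\ref{chain}),
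\begin{equation}\label{fh}
|f(x)-h(x)|\le\omega(x,1/n)+\omega(x,r)\le\delta.
\end{equation}
Together with Lemma \ref{sandwich}, this gives
\[
\PP[f(G_n)\le a-2\delta]-C/n\le\PP[\cE(a)]\le\PP[f(G_n)\le a+2\delta]+C/n.
\]
For $b=a\pm2\delta$, (\ref{fh}) and Theorem \ref{anti}(b) give $|\PP[f(G)\le b]-\PP[H\le a]|\le3A\delta+C/n$. It remains to bound
\[
E_b=|\PP[f(G_n)\le b]-\PP[f(G)\le b]|.
\]

Write $f=\max(f^-,f^+)$, according to the two terms of (\ref{hbar}). Here $f^-$ is a maximum of values $-x(t)$ with $t\in\nu T$, and $f^+$ is a maximum of at most $|\nu_1S|$ minima of values $x(t)$ with $t\in\nu T$. Bounding each minimum by one of its entries shows that, for $a_0=C\sqrt{\log n}$ and regardless of $M$,
\begin{equation}\label{inner}
\PP[f^+(G_n)>a_0]+\PP[f^+(G)>a_0]\le1/n.
\end{equation}

\textit{Case 1: $a\le a_0+2$.} Apply Lemma \ref{clt} at level $b$ to the vectors $(w_l\xi_l(t),-w_l\xi_l(t))_{t\in\nu T}$. Here $\ell\le CL$, so $\ell^3\le n$ and $\epsilon\le C(L^3/n)^{1/4}$. By (\ref{fh}) and Theorem \ref{anti}(b),
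\begin{equation}\label{local}
\EE e^{-|f(G)-b|/\epsilon}\le\int_0^\infty e^{-u}\,\PP[|H-a|\le3\delta+u\epsilon]\,du+\frac Cn\le A(3\delta+\epsilon)+\frac Cn.
\end{equation}
Since $(1+a)\epsilon\le C\Delta_n$, this bounds $E_b$ as required.

\textit{Case 2: $a>a_0+2$.} Now $b>a_0$, so by (\ref{inner}) we may replace $f$ by $f^-$ in $E_b$ at a cost of $1/n$. Apply (\ref{diffq}) with $\epsilon=(L/n)^{1/4}\log n\le1$. By (\ref{naz}) and Lemma \ref{emax},
\[
E_b\le C\sqrt L\,\epsilon+\frac{CL\log^2n}{\epsilon\sqrt n}+\frac1n\le C\Delta_n.
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{boot}}

We keep $\nu$, $f$ and $a_0$ from Section \ref{mainproof}, and write $\PP_e$ and $\EE_e$ for probability and expectation given the data. Note that $\Delta_n\to0$ implies $L/\sqrt n=o(L^{-1/2})$.

\textit{Reduction to $f$.} The bound (\ref{chain}) also holds for each $\xi_l$. Combining it with Bernstein's inequality on $\nu T$ gives $\|\hat\sigma/\sigma-1\|=O_P(\sqrt{L/n})$. As $\|g\|\le B$, it follows that $\|\tilde g-g\|=O_P(\sqrt{L/n})=o_P(\kappa_n)$.

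Let $G^*=n^{-1/2}\sum_le_l\xi_l$. Given multipliers with $\sum_le_l^2\le2n$, this field has the same sub-Gaussian bounds as $G_n$, up to a constant. Taking $C_0$ and the constant in $a_0$ large enough, the bounds in (\ref{chain}) and the bound $f^+(G^*)\le a_0$ therefore hold for $G^*$ with probability tending to one. Since $\tilde G=(\sigma/\hat\sigma)(G^*-n^{-1}G_n\sum_le_l)$, we have $\|\tilde G-G^*\|=O_P(L/\sqrt n)$. Lemma \ref{stable} and (\ref{fh}) now give
\begin{equation}\label{reduce}
h_{\tilde g}(\tilde G)=f(G^*)+o_P(L^{-1/2}),\qquad H=f(G)+o_P(L^{-1/2}).
\end{equation}

\textit{The conditional law.} Fix $u\in(0,1)$ and let $a_u=O(\sqrt L)$ satisfy $\PP[H\le a_u]=u$. Let $b=a_u+o(L^{-1/2})$ be deterministic. By (\ref{reduce}) and Theorem \ref{anti}(b), $\PP[f(G)\le b]\to u$. We claim that
\begin{equation}\label{claim}
\PP_e[f(G^*)\le b]\to u\quad\text{in probability}.
\end{equation}
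Along the indices $n$ with $b\le a_0$, this follows from the last statement of Lemma \ref{clt} and the calculation in (\ref{local}).

Along the remaining indices, we may replace $f$ by $f^-$. By (\ref{diffq}) and (\ref{naz}), it then suffices to show that, for deterministic $z=z_n$,
\[
\EE_e(f^-(G^*)-z)_+=\EE(f^-(G)-z)_++o_P(L^{-1/2}).
\]
Lemma \ref{emax}, applied to the vectors $e_l\xi_l$, shows that the mean of the left side differs from $\EE(f^-(G)-z)_+$ by $O(L\log^2n/\sqrt n)=o(L^{-1/2})$.

To control the fluctuations, replace the maximum $(f^--z)_+$ by its log-sum-exp approximation $F$ with $\beta=c_2\sqrt n$, at a cost of $O(L/\sqrt n)$. Let $\Lambda=\EE_eF(G^*)$ and $D_l=\Lambda-\EE_eF(G^*-e_l\xi_l/\sqrt n)$. Convexity gives $D_l\ge0$ and $\sum_lD_l\le\EE_e\|G^*\|$. The identity $e^{\beta(F(x+y)-F(x))}=\sum_j\pi_j(x)e^{\beta y_j}$, Jensen's inequality and independence give $\EE e^{\beta D_l}\le2$ for a small constant $c_2$. Hence $\EE\max_lD_l^2\le C\log^2n/n$. As $\Lambda-D_l$ does not depend on $\xi_l$, the Efron--Stein inequality gives
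\[
\mathrm{Var}(\Lambda)\le\EE\sum_lD_l^2\le\big(\EE\max_lD_l^2\big)^{1/2}\big(\EE\|G^*\|^2\big)^{1/2}\le C\sqrt{L/n}\,\log n=o(1/L).
\]
This proves (\ref{claim}).

\textit{Coverage.} By (\ref{reduce}), (\ref{claim}) and Markov's inequality, $\PP_e[h_{\tilde g}(\tilde G)\le a_u]\to u$ in probability. So for fixed $u<1-\alpha<v$ in $(0,1)$, we have $a_u\le\hat a\le a_v$ with probability tending to one. Choose deterministic $\theta_n=o(1/L)$ with $\PP[\|\hat\sigma/\sigma-1\|\le\theta_n]\to1$. On these two events,
\[
\cE(a_u(1-\theta_n))\quad\Longrightarrow\quad\tilde{\mathcal F}_c^+\subseteq\Fc\subseteq\tilde{\mathcal F}_c^-\quad\Longrightarrow\quad\cE(a_v(1+\theta_n)).
\]
By Theorems \ref{main} and \ref{anti}(b), the first and last events have probabilities tending to $u$ and $v$. Letting $u$ and $v$ tend to $1-\alpha$ completes the proof.\qed

\end{document}
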